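# The Number of Sheets of an Open Piecewise Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method by successive piecewise linearization converges if the piecewise linear model at the root is locally open. An open model need not be bijective: in general it is a branched covering. We ask how many sheets such a covering can have if it is computed with $s$ absolute values. In every dimension $n\ge 2$ the answer is of order $2^s/\sqrt s$, and our bounds differ asymptotically by the factor $4\sqrt2$. The examples are planar and stably coherently oriented. In every dimension other than two, stable coherent orientation is shown to force bijectivity, for arbitrary $s$. Generic offsets of the switching variables force bijectivity in all dimensions, whereas a single linear relation among the offsets already permits order $2^s/\sqrt s$ sheets. Consequences for the roots of the Newton step are derived.

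## 1 Introduction

This article concerns the number of solutions of
$$F(x)=y,$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous, piecewise linear (PL) and open. We assume that $F$ is computed by affine operations and $s$ absolute values, that is, by an *abs-normal form* (ANF) with $s$ switching variables [Gri13, GBRS15].

Such maps arise as local models of piecewise smooth functions. Radons, Lehmann, Streubel and Griewank [RLSG18] proved that the associated Newton methods converge when the model at the root is locally open. Earlier results had required it to be locally bijective. For an open PL map almost all values have the same number of preimages, which we call the number of *sheets*. This number is one exactly when the map is bijective, so it measures the distance between the two hypotheses. How large can it be for given $s$?

Counting linear pieces gives the upper bound $2^s$. In [GBRS15, Sec. 4] there is an open map with four absolute values and two sheets, and its iterates have $2^{\lfloor s/4\rfloor}$ sheets. We know of no work on the range in between.

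The two familiar sources of exponentially many solutions do not give open maps. The first is repeated folding, which is used for ReLU networks in [Tel16, EG23, Myr26]. A fold reverses orientation on one side. The second is the linear complementarity problem (LCP). The degree of LCP maps was studied by Howe and Stone [HS83], Morris [Mor90] and Stewart [Ste92], whose examples of order $s$ have degree about $2^s/\sqrt{2\pi s}$. But an open LCP map is bijective, cf. [GBRS15].

We show that this growth rate is nevertheless compatible with openness, even in the plane. Let $D(n,s)$ be the largest number of sheets of an open ANF on $\mathbb R^n$ with $s$ switching variables. After some preparation (Section 2) we prove for $n\ge2$ and $s\ge3$ that
$$1+\binom{s-3}{\lfloor (s-3)/2\rfloor}\ \le\ D(n,s)\ \le\ 2^{-s}\binom{2s}{s}\tag{1}$$
(Section 3). The main contribution is the lower bound. We fold the plane $s-4$ times and use four more absolute values to hide the wrongly oriented pieces from the output. The upper bound is a short deduction from an inequality of Arnold [Arn78] and serves to show that the order is right.

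A second question is whether many sheets can survive perturbations. By [RLSG18, Thm. 4.3], a stably coherently oriented ANF with nonsingular smooth part is bijective if $s\le n$. For forms without nested absolute values there is a similar result in [GBRS15, Cor. 4.5]. In Section 4 we show that the restriction $s\le n$ can be dropped if and only if $n\neq2$. We also determine the effect of perturbing the offsets.

Section 5 applies the results to the Newton step and answers the question in [RLSG18, Rem. 3.11]. Section 6 lists what remains open.

## 2 Open Maps in Abs-Normal Form

### 2.1 Signatures

An ANF is a system
$$z=c+Zx+L|z|,\qquad F(x)=b+Jx+Y|z|,$$
where $z\in\mathbb R^s$, the matrix $L$ is strictly lower triangular, and absolute values are taken entrywise. We call $c$ the *offset*. The form is *homogeneous* if $b=0$ and $c=0$. If $c,Z$ are replaced by $\tilde c,\tilde Z$, forward substitution gives
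$$\|\tilde z(x)-z(x)\|\le\Lambda\big(\|\tilde c-c\|+\|\tilde Z-Z\|\,\|x\|\big),\tag{2}$$
where $\Lambda$ depends only on $L$.

A *signature* is a diagonal matrix $\Sigma$ with entries $\pm1$. It is *compatible* with $x$ if $\Sigma z(x)=|z(x)|$. The points compatible with $\Sigma$ form a polyhedron. On it we have $z=(I-L\Sigma)^{-1}(c+Zx)$, and $F$ agrees with an affine map whose linear part is
$$J_\Sigma=J+Y\Sigma(I-L\Sigma)^{-1}Z .$$
Thus $J_\Sigma$ is obtained by replacing each $|z_i|$ by $\Sigma_{ii}z_i$ in the program. It does not depend on $b$ or $c$.

A PL map is *coherently oriented* if its linear parts on full-dimensional pieces have a common nonzero determinant sign. This is equivalent to openness [Sch12, Prop. 2.3.7]. It holds if almost every $x$ has a compatible signature with $\det J_\Sigma>0$. As in [RLSG18], an ANF is *stably coherently oriented*, or *stably bijective*, if it has the respective property after every sufficiently small perturbation of $Z$.

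**Lemma 2.1 (Criterion for stability).** *A homogeneous ANF is stably coherently oriented if $\det J_\Sigma>0$ for every $\Sigma$ that is compatible with some $x\ne0$.*

*Proof.* Let $Z_j\to Z$, and let $\Sigma$ be compatible with a unit vector $x_j$ in the form with block $Z_j$. Then $\Sigma$ is compatible, in the original form, with every accumulation point of the $x_j$. Hence small perturbations create no new signatures outside the origin. The claim follows since $J_\Sigma$ is continuous in $Z$. ∎

### 2.2 Mapping Degree

We use the Brouwer degree of proper continuous maps. It is invariant under proper homotopies and multiplicative under composition. A continuous positively homogeneous map is proper exactly when it vanishes only at the origin. The first part of the next lemma is standard, cf. [RLSG18, Sec. 4.2].

**Lemma 2.2 (Sheets).** *Let $F$ be an open map in ANF.*

1. *$F$ is proper and has $d=|\deg F|\ge1$ sheets. Every value has between $1$ and $d$ preimages.*
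2. *Changing $b$ and $c$ arbitrarily, or $Z$ slightly, gives a proper map of the same degree.*

*Proof.* The finitely many affine pieces are invertible, so $\|F(x)\|\ge\kappa\|x\|-\kappa'$ with $\kappa>0$. Hence $F$ is proper. By (2) the linear homotopies to the modified maps are proper too, which proves part 2.

All preimages of a regular value count with the same sign. So there are $d$ of them, $d\ge1$, and $F$ is surjective. Given distinct preimages of any value, choose disjoint open neighborhoods of them. Their images intersect in a nonempty open set, which contains a regular value. Hence there are at most $d$ such preimages. ∎

## 3 Bounds on the Number of Sheets

### 3.1 Bounded Switching Depth

An ANF has *depth* at most $\nu$ if its switching variables can be divided into $\nu$ consecutive layers, each depending only on $x$ and on earlier layers. In the plane, bounded depth is handled by an economical version of the rosette maps of [GBRS15, Sec. 2].

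**Proposition 3.1 (Rosettes).** *For odd $s\ge3$ there is a stably coherently oriented planar ANF of depth one with $s$ switching variables and $s-1$ sheets. For any $s\ge3\nu$, the largest number of sheets of an open planar ANF with $s$ switching variables and depth at most $\nu$ lies between $(s/\nu-3)^\nu$ and $(s/\nu+1)^\nu$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and put $v_j=e^{\mathrm i j\pi/s}$. Let $F(v_j)=v_j^{\,s-1}$, and let $F$ be linear on the sectors between consecutive $v_j$. Each of the $2s$ sectors is mapped with positive orientation onto a sector of angle $(s-1)\pi/s$. So $F$ has $s-1$ sheets.

For odd $s$ the map $F$ is even. The even continuous functions that are linear on these sectors form a space of dimension $s$. This space contains the absolute values of the $s$ linear forms defining the lines $\mathbb Rv_j$. They are independent because their kinks differ, so they yield the required ANF. A nonzero point lies on at most one of the lines, and Lemma 2.1 applies.

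Composing $\nu$ rosettes, each of the largest odd size not exceeding $s/\nu$, gives the lower bound. For the upper bound, pass to the homogeneous form by Lemma 2.2. If the layers have sizes $s_1,\dots,s_\nu$, this map has at most $\prod(s_i+1)$ affine pieces on each of the lines $x_1=\pm1$. So the plane splits into at most $2\prod(s_i+1)$ convex sectors of linearity. On each of them the argument of the image changes by at most $\pi$. Hence $d\le\prod(s_i+1)\le(s/\nu+1)^\nu$. ∎

Compositions of these rosettes have at most $4^{s/5}$ sheets. To approach $2^s$, almost every absolute value has to double the count.

### 3.2 Hidden Folds

Write $x=(r,t)$. Fix $k\ge1$ and a parameter $K\ge4$, and set
$$u_1=t,\qquad u_{j+1}=K(|u_j|-r)\quad(1\le j\le k),\qquad u=u_{k+1}.$$
We also need the linear map
$$A(r,t)=(-r+t/K,\ -r-t/K),\qquad\det A=2/K>0 .$$
For $\sigma\in\{\pm1\}^k$ put $\chi(\sigma)=\sigma_1\cdots\sigma_k$. Define linear forms in new variables $(r,\tau)$ by
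$$U_{k+1}=\chi(\sigma)\tau,\qquad U_j=\sigma_j\,(r+U_{j+1}/K),$$
and let $T_\sigma(r,\tau)=(r,U_1)$. The image under $T_\sigma$ of the cone $C=\{r>0,\ |\tau|\le3r\}$ is called the *window* $W_\sigma$. All limits below are taken for fixed $k$ and $K\to\infty$.

**Lemma 3.2 (Windows).**

1. *We have $\det T_\sigma=K^{-k}>0$. Coefficientwise, $U_j\to\sigma_jr$ for $j\le k$, and $AT_\sigma\to(-r,-r)$.*
2. *On $C$ we have $u_j\circ T_\sigma=U_j$ for $j\le k+1$, and $\sigma_jU_j\ge r/4$ for $j\le k$. In particular, the windows are disjoint.*
3. *Every $x\ne0$ with $|u(x)|\le3r$ lies in a window.*

*Proof.* The coefficient of $\tau$ in $U_1$ is $\chi(\sigma)^2K^{-k}$. The limits follow directly from the recursion.

If $|U_{j+1}|\le3r$, then $r/4\le\sigma_jU_j\le7r/4$. By downward induction this holds on $C$ for all $j\le k$. Therefore $K(|U_j|-r)=U_{j+1}$, and upward induction gives part 2.

In part 3 we have $r\ge0$, and $r=0$ would force $K^k|t|=0$. So $r>0$. Choose $\sigma$ with $\sigma_ju_j(x)=|u_j(x)|$. Then $u_j=\sigma_j(r+u_{j+1}/K)$ at $x$, which means $x=T_\sigma(r,\chi(\sigma)u(x))$. ∎

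The folding map $(r,t)\mapsto(r,u)$ has orientation $\chi(\sigma)$ on $W_\sigma$. On that window the sum $u_1+\dots+u_k$ is close to $(\sigma_1+\dots+\sigma_k)r$. It therefore reveals the number of negative signs, and with it the orientation, at the cost of no further absolute value. We use the sum to keep only the windows on two middle levels of the cube $\{\pm1\}^k$.

Put $q=\lfloor(k-1)/2\rfloor$, write $p^+=(p+|p|)/2$, and define
$$\begin{aligned}
m&=(-1)^q\big(u_1+\dots+u_k-(k-2q-1)r\big),\\
p_1&=5r-2|u+m|-|u-m|,\\
p_2&=5r-|u+m|-2|u-m|,\\
F(x)&=Ax+(p_1^+,\,p_2^+).
\end{aligned}\tag{3}$$
This is a homogeneous ANF with the $k+4$ switching variables $u_1,\dots,u_k,\ u+m,\ u-m,\ p_1,\ p_2$.

**Proposition 3.3 (Many sheets).** *For large $K$ the form (3) is stably coherently oriented. The value $(1,1)$ has at least $1+\binom{k+1}{\lfloor(k+1)/2\rfloor}$ preimages near which $F$ is linear.*

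*Proof.* If $\sigma$ has $j$ negative entries, Lemma 3.2 gives
$$m\circ T_\sigma\to m_\sigma r\quad\text{on }C,\qquad m_\sigma=(-1)^q(2q+1-2j).$$
Call $\sigma$ *selected* if $j\in\{q,q+1\}$. For selected $\sigma$ we have $m_\sigma=(-1)^j=\chi(\sigma)$. For all other $\sigma$ we have $|m_\sigma|\ge3$. The number of selected vectors is
$$\binom kq+\binom k{q+1}=\binom{k+1}{\lfloor(k+1)/2\rfloor}.$$

We verify the hypothesis of Lemma 2.1. Let $\Sigma$ be compatible with $x\ne0$. If its last two signs are negative, then $J_\Sigma=A$, whatever the other signs are. Otherwise $p_i(x)\ge0$ for some $i$. Since
$$p_i\le5r-|u+m|-|u-m|=5r-2\max(|u|,|m|),$$
both $|u|$ and $|m|$ are at most $5r/2$ at $x$. So $x$ lies in a window $W_\sigma$, the first $k$ signs of $\Sigma$ are $\sigma$, and for large $K$ the vector $\sigma$ is selected.

For selected $\sigma$ we have $(u,m)\circ T_\sigma\to\chi(\sigma)\,(\tau,r)$. Consider the segment $r=1$, $|\tau|\le3$. On it the last four switching variables, composed with $T_\sigma$, converge uniformly to
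$$\chi(\sigma)(\tau+r),\quad\chi(\sigma)(\tau-r),\quad5r-2|\tau+r|-|\tau-r|,\quad5r-|\tau+r|-2|\tau-r| .$$
Their zero sets are $\{-1\}$, $\{1\}$, $\{-2,\frac43\}$ and $\{-\frac43,2\}$. These six zeros are distinct, and each is a sign change. So the sign patterns compatible with the limit functions are those of the seven intervals into which the zeros cut the segment. By the compactness argument of Lemma 2.1, no other pattern occurs for large $K$.

The two outer intervals have patterns ending in two negative signs. For the other five, substitution in (3) gives:

| Range of $\tau/r$ | Limit of $J_\Sigma T_\sigma$ | Determinant |
|---|---|---|
| $[-2,-\frac43]$ | $(5r+3\tau,\ -r)$ | $3$ |
| $[-\frac43,-1]$ | $(5r+3\tau,\ 3r+3\tau)$ | $6$ |
| $[-1,1]$ | $(r-\tau,\ r+\tau)$ | $2$ |
| $[1,\frac43]$ | $(3r-3\tau,\ 5r-3\tau)$ | $6$ |
| $[\frac43,2]$ | $(-r,\ 5r-3\tau)$ | $3$ |

There are finitely many signatures, and $\det T_\sigma>0$. Hence $\det J_\Sigma>0$ in all cases once $K$ is large, and Lemma 2.1 applies.

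At $(r,\tau)=(1,0)$ none of the four limit functions vanishes. So for selected $\sigma$ and large $K$, the map $F\circ T_\sigma$ is linear on a fixed neighborhood of this point. It tends to the isomorphism $(r-\tau,r+\tau)$, which sends $(1,0)$ to $(1,1)$. Thus every selected window contains a preimage of the required kind. One more is $x=(-1,0)$, near which $F=A$. ∎

Geometrically, while $x$ crosses a selected window along the line $r=1$, its image runs once counterclockwise around the origin. It follows closely the pentagon with vertices $(-1,-1)$, $(1,-1)$, $(2,0)$, $(0,2)$, $(-1,1)$. Outside the selected windows $F$ equals $A$.

### 3.3 Optimality of the Order

We use the quadratic case of the Petrovskii–Oleinik inequality, in the form due to Arnold [Arn78]; see also [Kho79].

> If the components of $Q:\mathbb R^{2s}\to\mathbb R^{2s}$ are quadratic forms and $Q^{-1}(0)=\{0\}$, then $|\deg Q|\le\binom{2s}s$.

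The inequality is often stated for forms without a nontrivial common complex zero. A small perturbation arranges this and preserves the degree.

**Lemma 3.4 (Degree bound).** *A homogeneous ANF $F$ with $s$ switching variables and $F^{-1}(0)=\{0\}$ satisfies $|\deg F|\le2^{-s}\binom{2s}s$.*

*Proof.* A small perturbation of $J$ preserves the hypothesis and the degree, so let $J$ be invertible. We allow complex switching variables and define on $\mathbb R^n\times\mathbb C^s$
$$\Psi(x,w)=\big(Jx+Y|w|,\ w-Zx-L|w|\big).$$
By triangularity, the equation $v=w-Zx-L|w|$ has a unique solution $w(x,v)$, and $(x,v)\mapsto(x,w(x,v))$ is a homeomorphism. In the coordinates $(x,v)$, the map $\Psi$ is the member $\theta=1$ of the family
$$\big(Jx+Y|w(x,\theta v)|,\ v\big),\qquad0\le\theta\le1 .$$
All members are positively homogeneous and vanish only at the origin. For $\theta=0$ we obtain $(F(x),v)$. Hence $|\deg\Psi|=|\deg F|$.

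Now use the coordinates $(y,w)$ with $y=Jx+Y|w|$. Then $\Psi$ becomes $(y,\ \Phi(w)-ZJ^{-1}y)$, where
$$\Phi(w)=w-S|w|,\qquad S=L-ZJ^{-1}Y .$$
So $\Phi$ vanishes only at the origin. Scaling the term $ZJ^{-1}y$ to zero shows that $|\deg\Phi|=|\deg\Psi|$.

Finally, compose $\Phi$ with $\zeta\mapsto(\zeta_1^2,\dots,\zeta_s^2)$, which has degree $2^s$ on $\mathbb C^s$. The composition has the components $\zeta_i^2-\sum_jS_{ij}|\zeta_j|^2$. Their real and imaginary parts are $2s$ quadratic forms in $2s$ real variables. Arnold's inequality gives $2^s|\deg F|\le\binom{2s}s$. ∎

**Theorem 3.5 (Number of sheets).** *For $n\ge2$ and $s\ge3$ the bounds (1) hold. In particular,*
$$\Big(\frac1{4\sqrt2}-o(1)\Big)\frac{2^s}{\sqrt{\pi s}}\ \le\ D(n,s)\ \le\ \frac{2^s}{\sqrt{\pi s}},$$
*uniformly in $n$. For $n=2$ the lower bound in (1) holds already among stably coherently oriented forms.*

*Proof.* The upper bound follows from Lemmas 2.2 and 3.4. For the planar lower bound use Proposition 3.3 with $k=s-4$ if $s\ge5$. For $s=3,4$ use the rosette with three absolute values, adding an unused switching variable if necessary. The product with the identity of $\mathbb R^{n-2}$ covers higher dimensions. The asymptotic form follows from Stirling's formula and $\binom{2s}s\le4^s/\sqrt{\pi s}$. ∎

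For $s=1,2,3$ the bound of Lemma 3.4 equals $1,\frac32,\frac52$. So open forms with at most two absolute values are bijective, and $D(n,3)=2$ for all $n\ge2$.

## 4 Sheets under Perturbation

### 4.1 Independent Kinks

We say that the *linear independence kink qualification* (LIKQ) holds at $x$ if, for every compatible $\Sigma$, the rows of $(I-L\Sigma)^{-1}Z$ that belong to the vanishing components of $z(x)$ are linearly independent, cf. [GBRS15, GW16]. The next lemma is a local version of [RLSG18, Lem. 4.1]. Its determinant argument follows [GBRS15, Prop. 4.1].

**Lemma 4.1 (No branching under LIKQ).** *If $F$ is open and LIKQ holds at $x_0$, then $F$ is a local homeomorphism at $x_0$.*

*Proof.* Freeze the signs of the nonzero components of $z(x_0)$, eliminate these components, and move $x_0$ and $F(x_0)$ to the origin. The result is a homogeneous ANF that describes $F$ near $x_0$. It is therefore coherently oriented. We keep the same notation for it.

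By LIKQ the new block $Z$ is surjective. So $Zx=z-L|z|$ is solvable for every $z$, and every signature occurs on an open set. Thus all $\det J_\Sigma$ have the same nonzero sign. For diagonal $\Delta$ put
$$M(\Delta)=\begin{bmatrix}J&Y\Delta\\-Z&I-L\Delta\end{bmatrix}.$$
Its determinant is affine in each diagonal entry of $\Delta$ and equals $\det J_\Sigma$ at $\Delta=\Sigma$. Hence $M(\Delta)$ is invertible whenever these entries lie in $[-1,1]$.

Suppose $F(x)=F(x')$, with switching vectors $z,z'$. Then $|z|-|z'|=\Delta(z-z')$ for such a $\Delta$, and $(x-x',z-z')$ lies in the kernel of $M(\Delta)$. So $x=x'$. An injective, continuous, open map is a homeomorphism onto its image. ∎

### 4.2 Stable Coherent Orientation

Perturbing $Z$ cannot change the switching variables at $x=0$. Whether this single point can carry branching depends on the dimension. The covering argument below is classical. A closely related statement is the theorem of Kuhn and Löwen [KL87] on subdivisions with at most four cells around each face of codimension two.

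**Theorem 4.2 (The plane is the only exception).** *If $n\ne2$, an ANF on $\mathbb R^n$ is stably coherently oriented if and only if it is stably bijective. No condition on $s$ or $J$ is needed. For $n=2$ the equivalence fails for every $s\ge3$.*

*Proof.* The last claim is contained in Theorem 3.5. Bijective PL maps are open, and for $n=1$ open PL maps are bijective. So let $n\ge3$, and let $F$ be stably coherently oriented.

For a signature $\Sigma$ and a nonempty index set $\alpha$ consider
$$(x,\tilde Z)\mapsto\big[(I-L\Sigma)^{-1}(c+\tilde Zx)\big]_\alpha .$$
This map is a submersion where $x\ne0$, because $\tilde Z\mapsto\tilde Zx$ is then surjective. By parametric transversality, for almost every $\tilde Z$ zero is a regular value of all these maps as functions of $x\ne0$. In other words, LIKQ holds at every $x\ne0$.

Choose such a $\tilde Z$ so close to $Z$ that the perturbed map $\tilde F$ is open and, by Lemma 2.2, has the degree of $F$. The set $E=\tilde F^{-1}(\tilde F(0))$ is finite. By Lemma 4.1,
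$$\tilde F:\ \mathbb R^n\setminus E\ \to\ \mathbb R^n\setminus\{\tilde F(0)\}$$
is a proper local homeomorphism, and hence a covering. Its total space is connected, and its base is simply connected since $n\ge3$. So it has one sheet, and $F$ is bijective by Lemma 2.2.

Small perturbations of $Z$ leave the form stably coherently oriented, so they are bijective as well. ∎

### 4.3 Perturbed Offsets

We now fix all data except $c$, and write $F_c$ and $z(x;c)$.

**Theorem 4.3 (Branching in codimension one).**

1. *The offsets $c$ for which $F_c$ is open but not bijective lie in finitely many hyperplanes. A form that stays open under all small changes of $c$ is bijective.*
2. *For $n\ge2$ and $s\ge5$ there is an ANF such that, for all $c$ in a nonempty relatively open subset of a hyperplane, $F_c$ is open with at least $1+\binom{s-4}{\lfloor(s-4)/2\rfloor}$ sheets.*

*Proof.* 1. For each $\Sigma$ and each dependent set of rows of $(I-L\Sigma)^{-1}Z$, fix a vector $\lambda\ne0$ supported on that set with $\lambda^\top(I-L\Sigma)^{-1}Z=0$. Suppose the corresponding switching variables vanish at a point compatible with $\Sigma$. Then $\lambda^\top(I-L\Sigma)^{-1}c=0$, which confines $c$ to a hyperplane.

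Outside these finitely many hyperplanes LIKQ holds everywhere. An open $F_c$ is then a proper local homeomorphism of $\mathbb R^n$, and hence bijective. The second assertion follows because the degree does not depend on $c$.

2\. It suffices to treat $n=2$. Use the folds of Section 3.2 with $k=s-4$, put $l=\lfloor k/2\rfloor$, and replace (3) by
$$\begin{gathered}
m=u_1+\dots+u_k-(k-2l)r,\qquad v=(-1)^lu,\\
p_1=r-|m|-2|v|-v,\qquad p_2=r-|m|-2|v|+v,\\
F_0(x)=Ax+2(p_1^+,p_2^+).
\end{gathered}$$
The switching variables are $u_1,\dots,u_k,m,v,p_1,p_2$. These symbols will always refer to the offset $c=0$. The identity $p_2-p_1=2v$ is a relation among the rows of $[Z\ L]$. So on the hyperplane $H=\{c:\ c_s-c_{s-1}=2c_{s-2}\}$ we have
$$z_s(x;c)-z_{s-1}(x;c)=2z_{s-2}(x;c).\tag{4}$$

*Determinants.* If $\sigma$ has $j$ negative entries, then $m\circ T_\sigma\to2(l-j)r$. We now call $\sigma$ selected if $j=l$. If $x\ne0$ and some $p_i(x)\ge0$, then $|m|+|u|\le r$. So for large $K$ such a point lies in a selected window.

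Let $\Sigma$ begin with a selected $\sigma$. Then $v\circ T_\sigma=\tau$ and $m\circ T_\sigma\to0$. For either sign of $m$ we obtain:

| Last three signs | Limit of $J_\Sigma T_\sigma$ | Determinant |
|---|---|---|
| $(-,+,-)$ | $(r+2\tau,\ -r)$ | $2$ |
| $(-,+,+)$ | $(r+2\tau,\ r+6\tau)$ | $4$ |
| $(+,+,+)$ | $(r-6\tau,\ r-2\tau)$ | $4$ |
| $(+,-,+)$ | $(-r,\ r-2\tau)$ | $2$ |

For large $K$ these signatures have $\det J_\Sigma>0$. So do all signatures ending in $(-,-)$, for which $J_\Sigma=A$.

*Preimages.* For selected $\sigma$, the map $F_0\circ T_\sigma$ converges uniformly near $(6,-1)$ to the isomorphism in the second row. That isomorphism sends $(6,-1)$ to $(4,0)$. By stability of the local degree, $F_0$ takes the value $(4,0)$ in each of the $\binom kl$ selected windows when $K$ is large. It also takes this value at $(-2,2K)$. Fix a $K$ for which all of the above holds.

*Openness.* Let $c^*=(0,\dots,0,-1,-1)\in H$, so that $z(x;c^*)=z(x;0)+c^*$. Let $c\in H$ be either zero or so close to $c^*$ that, by (2),
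$$\|z(x;c)-z(x;c^*)\|_\infty<\tfrac18\qquad\text{for all }x.$$
Let $\Sigma$ be compatible with $x\ne0$ for the offset $c$, and suppose it does not end in $(-,-)$. We claim that $\Sigma$ begins with a selected $\sigma$. For $c=0$ this was shown above. Otherwise some $p_i(x)$ exceeds $\frac78$. Then $x$ lies in a selected window $W_\sigma$ and $r>\frac78$. Hence $\sigma_ju_j(x)\ge r/4>\frac18$, and the perturbation preserves these signs.

Given $\sigma$, the variable $z_{s-2}(x;c)$ is the value of an affine function with the nonzero linear part $\tau\circ T_\sigma^{-1}$. So it is nonzero unless $x$ lies on one of finitely many lines. Off these lines, (4) excludes the endings $(+,+,-)$ and $(-,-,+)$, and $\Sigma$ appears in the table. Thus $F_c$ is open. By Lemma 2.2 it has as many sheets as $F_0$, namely at least $1+\binom kl$. ∎

## 5 Roots of the Newton Step

Let $G:\mathbb R^n\to\mathbb R^n$ be composed of $s$ absolute values and of elemental functions with locally Lipschitz derivatives. Its tangent mode piecewise linearization $\lozenge_aG$ at $a$ is obtained by linearizing the smooth elementals and keeping the absolute values. It is an ANF with $s$ switching variables whose data depend continuously on $a$, and $G(x)-\lozenge_aG(x)=O(\|x-a\|^2)$ [RLSG18, Sec. 2]. The Newton step moves from $a$ to a nearest root of $\lozenge_aG$.

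**Corollary 5.1 (Multiplicity of a root).** *Let $G$ be metrically regular at a root $x^*$. Then there is a ball about $x^*$ in which $G(x)=y$ has at most $2^{-s}\binom{2s}s$ solutions for all small $y$.*

*Proof.* We use two facts, as in [RLSG18, Prop. 3.10]. The limiting Jacobians of $G$ at $x^*$ have a common nonzero determinant sign [Fus13, Thm. 2.4], say positive. The linear parts of the pieces of $\lozenge_aG$ that meet at $a$ are limiting Jacobians of $G$ at $a$ [Gri13]. By upper semicontinuity of the limiting Jacobians, these linear parts have positive determinants for all $a$ near $x^*$.

For small $h$, the map $h\mapsto\lozenge_aG(a+h)-G(a)$ therefore agrees with an open homogeneous ANF with at most $s$ switching variables. Let $d(a)\ge1$ be its number of sheets. Since the error is of second order, $a$ is isolated in its fiber under $G$ and has local degree $d(a)$.

Take a small closed ball about $x^*$ that contains no other root. For small $y$, the local degrees of the solutions in this ball add up to $d(x^*)$. Now apply Lemma 3.4. ∎

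This order of magnitude occurs in the Newton step itself. Let $F$ be the map (3) with $k=s-4\ge1$, let $e=(1,1)$, and put
$$G(x)=F(x)+(x_1^2+x_2^2)\,e .$$
Then $G$ is metrically regular at $0$, since it differs from an open PL map by a smooth term with vanishing derivative. Its models
$$\lozenge_aG(x)=F(x)+2\langle a,x\rangle e-\|a\|_2^2\,e$$
are open for all small $a$. For $a\ne0$ their roots are the points $\|a\|_2^2\,\xi$ with $F(\xi)+2\langle a,\xi\rangle e=e$. The preimages in Proposition 3.3 persist under this small linear perturbation. So every Newton step from a small $a\neq0$ has to choose among at least $1+\binom{s-3}{\lfloor(s-3)/2\rfloor}$ roots.

At the other extreme, suppose that $\lozenge_{x^*}G$ stays open under all small perturbations of its ANF data. Then Theorem 4.3 makes all nearby models bijective. The uniqueness of the Newton step in [RLSG18, Thm. 4.4] thus extends to arbitrary $s$ under this hypothesis.

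**Remark 5.2 (Nearby models need not be open).** It is asked in [RLSG18, Rem. 3.11] whether metric regularity makes all nearby models coherently oriented on a common neighborhood of the root. It does not. Adapting a scalar example from [GBRS15, Sec. 4], let
$$G(x)=\big(x_1+|x_1+x_2^2|-|x_1-x_2^2|,\ x_2\big).$$
The slope of the first component in $x_1$ is $1$ or $3$. So $G$ is a locally bi-Lipschitz homeomorphism, and in particular metrically regular. For $a_2\ne0$, the first component of $\lozenge_aG$ on the line $x_2=0$ is $x_1+|x_1-a_2^2|-|x_1+a_2^2|$. The model therefore has the root $0$ with determinant $-1$, and the roots $(\pm2a_2^2,0)$ with determinant $1$.

## 6 Conclusion and Final Remarks

Openness limits the degree of an abs-normal form by no more than a constant factor. With $s$ absolute values an open map can have order $2^s/\sqrt s$ sheets, and two variables suffice. Stability under changes of the offsets, or under changes of $Z$ outside the plane, reduces this number to one.

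We have not determined the asymptotic constant of $D(n,s)$, nor whether it depends on $n\ge2$. Our extremal examples also have depth proportional to $s$. For depth one and unrestricted dimension, products of rosettes give $4^{\lfloor s/5\rfloor}$ sheets, and we do not know whether the base can approach $2$. Finally, Proposition 3.1 settles the asymptotics for fixed depth only in the plane.
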